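# THE COST OF CHOOSING THE VICINITY POINT BY POINT IN LOCAL RISK REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local risk regularization fits a kernel model in a vicinity of each point of interest. We study how far its regularization error can exceed that of global regularized least squares, for arbitrary input distributions on a ball of $\mathbb R^d$, when the width of the vicinity varies from point to point. For the vicinity function $\exp\{-(|x-x_0|/\beta)^\gamma\}$ with fixed $0<\gamma\le2$, the best constant in the tail comparison is asymptotic to $\sqrt{3(4+3\gamma)/32}\,(4/3)^{d/2}$ as $d\to\infty$. So is the weak type (1,1) constant, uniform over measures, of the associated maximal operator. The infimum over integrable, radially nonincreasing vicinity functions is asymptotic to $\sqrt{3/8}\,(4/3)^{d/2}$, so the Gaussian is not optimal in high dimension. If Gaussian vicinities are tuned to a common mass $\theta$, the best constant for the mean error is $\log(1/\theta)+\Theta((4/3)^{d/2})$ for large $d$ and $\theta\le e^{-d/2}$. The logarithm is necessary in every dimension.

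*Keywords*: Local risk regularization; regularization error; vicinity function; maximal operator; Stone's lemma.

AMS Subject Classification: 68T05, 62G08, 42B25

## 1. Introduction

A local learning algorithm solves a separate problem for each point of interest $x_0$, weighting the examples by a vicinity function of width $\beta$. The idea goes back to Bottou and Vapnik (Ref. 3), and later kernel versions appear in Refs. 7 and 14. Li, Chen and Tang (Ref. 13) combined it with regularized least squares (RLS) to obtain local risk regularization (LRR). They bounded its sample error by the integral operator method of Ref. 15.

Their paper leaves the approximation part of the error open, and makes three observations about it or about the scheme. The width should be adapted to the point of interest. The mass of the vicinity acts as a hidden regularization parameter. Finally, the Gaussian "soft threshold" beats the "hard threshold" in experiments. We ask what can be guaranteed, for every distribution, once the width depends on the point.

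For a width common to all points, distribution-free bounds on local averages follow from covering arguments (Ref. 6). The weights are then symmetric, and there is an extremal theory for symmetric weights (Ref. 12). Variable widths destroy this symmetry. The usual remedy is to dominate the averages by the centered maximal operator over balls, as in Ref. 8. Aldaz (Ref. 2) identified the best weak type (1,1) constant of that operator, uniform over measures, and bounded it by the kissing number $N_d$. This is also the best earlier bound we know for Gaussian weights. By Refs. 4 and 10,

$$c\,d^{3/2}(\log d)\,\Lambda\le N_d\le 2^{(0.401+o(1))d},\qquad \Lambda:=(4/3)^{d/2}=2^{(0.2075\ldots)d},\tag{1.1}$$

for large $d$, with an absolute constant $c>0$.

In this paper we find the asymptotically exact constant. Let $\mathcal D(x_0,\beta)$ and $\mathcal D$ be the regularization errors of LRR and RLS, and consider the inequality

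$$\rho_X\Big\{x_0:\sup_{\beta>0}\mathcal D(x_0,\beta)>t\Big\}\le \frac{C\,\mathcal D}{t}.$$

For the soft threshold, the least $C$ valid for all distributions is $(\sqrt{15}/4+o(1))\Lambda$ as $d\to\infty$, whatever the Mercer kernel. The same is true of the maximal operator with Gaussian weights. By the lower bound in (1.1), no improved estimate of kissing numbers could give this. We also optimize over all integrable, radially nonincreasing vicinity functions. The optimum is $(\sqrt{3/8}+o(1))\Lambda$. Asymptotically, the soft threshold misses it by the factor $\sqrt{5/2}$, and the hard threshold by at least $c\,d^{3/2}\log d$.

The ranking of the two thresholds is reversed when we hold the hidden parameter at a sufficiently small value $\theta$ and average over $x_0$. For the hard threshold this is the nearest neighbor rule, and Stone's lemma (Refs. 9 and 16) gives a constant independent of $\theta$. For the soft threshold we show that the best constant lies between $1+\log(1/\theta)$ and $\log(1/\theta)+C\Lambda$. A term of order $\Lambda$ is needed when $d$ is large and $\theta\le e^{-d/2}$.

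The proofs borrow three ideas: equilibrium potentials and weak maximum principles (Ref. 11), positive definite minorants on the sphere (Refs. 5 and 10), and testing a maximal operator on a point mass at the center of a radial measure (Ref. 1). The main work is to control all scales and all widths together without losing a constant factor.

Section 2 fixes the setting and proves a covering theorem. Section 3 defines the constants that compare LRR with RLS. Section 4 proves the upper bounds, Sec. 5 constructs matching examples, and Sec. 6 concludes.

## 2. The Learning Scheme and a Soft Covering

Let $X$ be the closed unit ball of $\mathbb R^d$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with bounded outputs, marginal $\rho_X$ and regression function $f_\rho$. Fix a Mercer kernel $K$ on $X$, with reproducing kernel Hilbert space $\mathcal H_K$, and fix $\lambda>0$.

A *profile* is a nonincreasing function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ and $0<\int_{\mathbb R^d}\phi(|x|)dx<\infty$. It defines

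$$k(x,x_0;\beta)=\phi(|x-x_0|/\beta),\qquad \mathcal K(x_0,\beta)=\int k(x,x_0;\beta)\,d\rho_X(x).$$

The hard threshold is $\phi_{\rm h}=\mathbf 1_{[0,1/2)}$. We put $\phi_\gamma(r)=e^{-r^\gamma}$, so that $\phi_2$ is the soft threshold. For $x_0$ in the support of $\rho_X$, the local risk is

$$\mathcal E(f,x_0;\beta)=\int (y-f(x))^2\,\frac{k(x,x_0;\beta)}{\mathcal K(x_0,\beta)}\,d\rho .$$

**Learning Scheme.** Given $m$ independent examples $\mathbf z$, the estimator $f_{\mathbf z,x_0}$ minimizes over $\mathcal H_K$ the sample mean of this integrand plus $\lambda\|f\|_K^2$. Ref. 13 takes $\lambda=1$.

We measure approximation by the regularization errors, which do not require $f_\rho\in\mathcal H_K$:

$$\mathcal D(x_0,\beta)=\min_{f\in\mathcal H_K}\Big\{\int (f-f_\rho)^2\frac{k(\cdot,x_0;\beta)}{\mathcal K(x_0,\beta)}d\rho_X+\lambda\|f\|_K^2\Big\},\tag{2.1}$$

$$\mathcal D=\min_{f\in\mathcal H_K}\Big\{\int (f-f_\rho)^2d\rho_X+\lambda\|f\|_K^2\Big\}.\tag{2.2}$$

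The integral in (2.1) equals $\mathcal E(f,x_0;\beta)-\mathcal E(f_\rho,x_0;\beta)$. We denote the two minimizers by $f_{x_0}$ and $f_\lambda$.

For a probability measure $\mu$ on $\mathbb R^d$ and an integrable $g\ge0$, set

$$\mathcal M_\mu g(x_0)=\sup_{\beta>0}\frac{\int g\,k(\cdot,x_0;\beta)\,d\mu}{\int k(\cdot,x_0;\beta)\,d\mu}.$$

Let $\mathcal A_d(\phi)$ be the least $C$ such that $t\,\mu\{\mathcal M_\mu g>t\}\le C\int g\,d\mu$ for all $\mu$, $g$ and $t>0$. Outer measure is understood where necessary.

Let $\mathcal P_d(\phi)$ be the least $C$ such that every finite sum

$$U=\sum_i\nu_i\,k(\cdot,x_i;\beta_i)\tag{2.3}$$

with distinct centers $x_i\in\mathbb R^d$, arbitrary widths and $\nu_i>0$ satisfies $\sup U\le C\max_iU(x_i)$.

**Theorem 2.1.** *If $\phi$ is continuous and positive, then $\mathcal A_d(\phi)\le\mathcal P_d(\phi)$.*

**Proof.** Each average in the definition of $\mathcal M_\mu g$ is continuous in $x_0$, so $\{\mathcal M_\mu g>t\}$ is open. Let $F$ be a compact subset. Finitely many widths suffice to give every point of $F$ an average above $t$. For these widths, the functions $\log k(\cdot,x_0;\beta)$ with $x_0\in F$ are uniformly equicontinuous on $F$. Given $\varepsilon>0$, choose a net $x_1,\dots,x_N$ of $F$ so fine that each of them changes by at most $\varepsilon$ between a point and its nearest net point. Attach to $x_i$ one of these widths, $\beta_i$, whose average exceeds $t$.

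Brouwer's theorem gives $\nu\in[0,1]^N$ with

$$\nu_j=\Big(1-\sum_{i\ne j}\nu_ik(x_j,x_i;\beta_i)\Big)_+,\qquad j=1,\dots,N.$$

The sum (2.3) then satisfies $U(x_j)\ge1$ for all $j$, with equality when $\nu_j>0$. Hence $U\ge e^{-\varepsilon}$ on $F$ and $U\le\mathcal P_d(\phi)$ everywhere. Therefore

$$e^{-\varepsilon}\mu(F)\le\int U\,d\mu\le\frac1t\int gU\,d\mu\le\frac{\mathcal P_d(\phi)}t\int g\,d\mu .$$

Let $\varepsilon\to0$ and use inner regularity. □

## 3. Comparing LRR with RLS

Let $\mathcal W_d(\phi)$ be the least $C$ such that, for all $\rho$ and $t>0$,

$$t\,\rho_X\Big\{x_0:\sup_{\beta>0}\mathcal D(x_0,\beta)>t\Big\}\le C\,\mathcal D .$$

This constant covers every rule for choosing the width, including rules that use the sample.

Call a profile *soft* if it is continuous, and strictly decreasing where it is positive. Let $\phi$ be soft, let $0<\theta<1$, and suppose that all atoms of $\rho_X$ have mass below $\theta$. The function $\mathcal K(x_0,\cdot)$ increases from $\rho_X\{x_0\}$ to $1$, strictly once it exceeds $\rho_X\{x_0\}$. So the equation

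$$\mathcal K(x_0,\beta_\theta(x_0))=\theta$$

has a unique solution, which is continuous in $x_0$. Let $\mathcal S_d(\phi,\theta)$ be the least $C$ such that, for all such $\rho$,

$$\int\mathcal D(x_0,\beta_\theta(x_0))\,d\rho_X(x_0)\le C\,\mathcal D .$$

For a marginal $\mu$ with its widths $\beta_\theta$, put

$$\Phi_\mu(x)=\frac1\theta\int k(x,x_0;\beta_\theta(x_0))\,d\mu(x_0).$$

Although $\mathcal W_d$ and $\mathcal S_d$ are defined for given $K$ and $\lambda$, none of our bounds for them depends on either.

**Proposition 3.1.** *We have $\mathcal W_d(\phi)\le\mathcal A_d(\phi)$. For soft $\phi$, we have $\mathcal S_d(\phi,\theta)\le\sup_{\mu,x}\Phi_\mu(x)$.*

**Proof.** Put $g=(f_\lambda-f_\rho)^2+\lambda\|f_\lambda\|_K^2$, so that $\int g\,d\rho_X=\mathcal D$. Taking $f=f_\lambda$ in (2.1) bounds $\mathcal D(x_0,\beta)$ by the local average of $g$. This gives the first claim, and Fubini's theorem gives the second. □

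**Proposition 3.2.** (a) *Let $\mu$ be a probability measure on the unit sphere, and let $\phi$ be continuous at $1/\beta$. If $\int k(\cdot,x_0;\beta)d\mu\le b$ for every $x_0$ in the support of $\mu$, then $\mathcal W_d(\phi)\ge\phi(1/\beta)/b$.*

(b) *If $\phi$ is soft and $\mu$ is a nonatomic probability measure on $X$, then $\mathcal S_d(\phi,\theta)\ge\Phi_\mu(0)$.*

**Proof.** Fix a unit vector $\mathbf e$. For small $\eta>0$, take

$$\rho_X=(1-\eta)\mu+\tfrac\eta2(\delta_{\eta \mathbf e}+\delta_{-\eta \mathbf e}),$$

with $y=\pm1$ at $\pm\eta \mathbf e$ and $y=0$ elsewhere. Testing with $f=0$ gives $\mathcal D\le\eta$ and $\lambda\|f_{x_0}\|_K^2\le1$. Hence

$$|f_{x_0}(\eta \mathbf e)-f_{x_0}(-\eta \mathbf e)|\le\lambda^{-1/2}\|K_{\eta \mathbf e}-K_{-\eta \mathbf e}\|_K\to0\qquad(\eta\to0).$$

Keeping only the two atoms in (2.1), we obtain, uniformly in $x_0$ and $\beta$,

$$\mathcal D(x_0,\beta)\ge(1-o(1))\,\eta\,\frac{\phi((|x_0|+\eta)/\beta)}{\mathcal K(x_0,\beta)}.\tag{3.1}$$

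In case (a), $\mathcal K(x_0,\beta)\le b+\eta$ on the support of $\mu$, which has $\rho_X$-measure $1-\eta$. Let $\eta\to0$.

In case (b), $\rho_X\to\mu$ in total variation, so the widths $\beta_\theta$ of $\rho_X$ converge pointwise to those of $\mu$. Integrate (3.1), divide by $\eta$, and apply Fatou's lemma. □

Since (2.1) is a minimum, these lower bounds also apply to the regularized excess local risk of $f_{\mathbf z,x_0}$, for every sample.

## 4. Error Analysis

In this section $0<\gamma\le2$, and $d$ exceeds an absolute constant unless we say otherwise. The letters $c,C$ denote positive absolute constants. Put

$$\psi(s)=\frac2\gamma(1-s^{\gamma/2}),\qquad V=\frac{18}{4+3\gamma},\qquad c_\gamma=\frac{2(3/4)^{3/2}}{\sqrt V}=\sqrt{\frac{3(4+3\gamma)}{32}}.$$

Then $1-s\le\psi(s)\le-\log s$ and $V>1$. Note also that $\log\Lambda>0.143\,d$.

Let $\sigma$ be the uniform probability measure on the unit sphere. Under $\sigma$, a coordinate has density $p_d(u)=C_d(1-u^2)^{(d-3)/2}$, where $C_d\sim\sqrt{d/2\pi}$.

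We consider a compact set $E\subset\mathbb R^d\setminus\{0\}$, a continuous function $\tau:E\to(0,\infty)$ and a finite measure $w$ on $E$. Define

$$G(x,x')=\exp\Big\{\tau(x)\,\psi\Big(\frac{|x-x'|^2}{|x|^2}\Big)\Big\},\qquad \widetilde G(x,x')=G(x,x')\,e^{\tau(x')-\tau(x)}.$$

For the profile $\phi_\gamma$ and $\tau(x)=\frac\gamma2(|x|/\beta(x))^\gamma$, we have $G(x,x')=k(x',x;\beta(x))/k(0,x;\beta(x))$. Our two problems lead to the two conditions

$$\int G(x,x')\,dw(x)\le1\quad\text{for all }x'\in E,\tag{A}$$

$$\int \widetilde G(x,x')\,dw(x')\le1\quad\text{for all }x\in E.\tag{B}$$

For a pair $x,x'$ we always write

$$\hat x=\frac{x}{|x|},\qquad q=\frac{|x'|}{|x|},\qquad u=\hat x\cdot\hat x',\qquad v=2u-1\in[-3,1],\qquad \xi=\sqrt d\,v .$$

Then

$$\frac{\log G(x,x')}{\tau(x)}\ge1-\frac{|x-x'|^2}{|x|^2}=2qu-q^2=v+(1-q)(q-v).\tag{4.1}$$

We compare $G$ with the kernels $Q_n=(1+v/3)^n=(2/3)^n(1+u)^n$, $n\in\mathbb N$, which are positive semi-definite.

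**Lemma 4.1.** *If $n\ge d/20$ and $|\tau(x)-n/3|\le L\sqrt d$, then*

$$Q_n\le \exp\{2L|\xi|-10^{-4}\xi^2\}\;e^{\tau(x)v}.$$

*If also $0.64\le q\le1$, the last factor may be replaced by $G(x,x')$.*

**Proof.** For $-3<v\le1$,

$$v-3\log(1+v/3)=v^2\int_0^1\frac{s\,ds}{3+sv}\ge\Big(1-3\log\frac43\Big)v^2\ge0.136\,v^2 .$$

Since $|v-0.13v^2|\le2|v|$, it follows that

$$\log Q_n\le\tau(x)(v-0.13v^2)+2L|\xi|-0.002\,nv^2 .$$

This proves the first claim. For the second, it suffices to show that the right side of (4.1) is at least $v-0.13v^2$. This is clear if $v\le q$. If $q<v\le1$, then

$$(1-q)v^2-(v-q)=(1-v)\big(q-(1-q)v\big)\ge0,$$

so $(1-q)(v-q)\le(1-q)^2v^2\le0.13v^2$. □

Let $d/20\le n\le13d$. Call a Borel set $B\subset E$ an *$n$-block* if $|\tau-n/3|\le\sqrt d$ on $B$ and $|x'|\ge0.64|x|$ for all $x,x'\in B$.

**Lemma 4.2.** *Under (A) or (B), every $n$-block satisfies $w(B)\le C\Lambda e^{-c(n-d)^2/d}$. If $\hat x\cdot \mathbf e\le-0.01$ on $B$ for a unit vector $\mathbf e$, the bound holds with an additional factor $1/d$.*

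**Proof.** We first show that

$$\iint_{B\times B}Q_n\,dw\,dw\le C\,w(B).\tag{4.2}$$

Order each pair so that $q\le1$. Lemma 4.1 gives $Q_n\le CG(x,x')$, which proves (4.2) under (A).

Under (B), it suffices to prove $Q_n\le C(\widetilde G(x,x')+\widetilde G(x',x))$. Note that $\widetilde G\ge e^{-2\sqrt d}G$ and $d/100\le\tau\le5d$ on $B$. There are three cases.

- If $|v|\ge1/4$, then $2\sqrt d\le8|\xi|$. Lemma 4.1 gives $Q_n\le \exp\{10|\xi|-10^{-4}\xi^2\}\widetilde G(x,x')\le C\widetilde G(x,x')$.
- If $|v|<1/4$ and $1-q\ge600/\sqrt d$, then $\tau(x)(1-q)(q-v)\ge2\sqrt d$. So $\widetilde G(x,x')\ge e^{\tau(x)v}\ge cQ_n$.
- Otherwise, the right side of (4.1) equals $v\pm(1-q)(1-v)+O(1/d)$ for the two orders of the pair. As $|\tau(x)-\tau(x')|(1-q)\le C$, we get
$$\widetilde G(x,x')\widetilde G(x',x)=G(x,x')G(x',x)\ge c\,e^{(\tau(x)+\tau(x'))v}\ge c\,Q_n^2 .$$

This proves (4.2).

Put $I_n=\int Q_n\,p_d\,du$ and $J_n=\int u\,Q_n\,p_d\,du$. Apply the Cauchy–Schwarz inequality for the form with kernel $Q_n$, pairing $w|_B$ first with $\sigma$ and then with $(\omega\cdot \mathbf e)\,d\sigma(\omega)$. This gives

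$$\iint_{B\times B}Q_n\,dw\,dw\ge\max\Big\{I_n\,w(B)^2,\ d\,J_n\Big(\int_B\hat x\cdot \mathbf e\,dw\Big)^2\Big\}.\tag{4.3}$$

Under $p_d$, the variable $(1+u)/2$ has the Beta$(\frac{d-1}2,\frac{d-1}2)$ law. Hence

$$I_n=\Big(\frac43\Big)^n\prod_{j=0}^{n-1}\frac{(d-1)/2+j}{d-1+j},\qquad \frac{I_{n+1}}{I_n}=1+\frac{n-d+1}{3(n+d-1)},\qquad J_n=\frac{n\,I_n}{n+d-1}.$$

Stirling's formula gives $I_d\ge c/\Lambda$. Multiplying the ratios gives $I_n\ge c\Lambda^{-1}e^{c(n-d)^2/d}$ in our range, where also $J_n\ge cI_n$. Both claims now follow from (4.2) and (4.3). □

**Lemma 4.3.** *Under (A) or (B), for every $L\ge0$ and every unit vector $\mathbf e$,*

$$w\{\tau\le4d,\ |\tau-d/3|\ge L\sqrt d\}\le Ce^{-cL^2}\Lambda+e^{d/8},$$

$$w\{\tau\le4d,\ \hat x\cdot \mathbf e\le-0.01\}\le C\Lambda/d+e^{d/8}.$$

**Proof.** Cover $\{\tau\le4d\}$ by the compact sets

$$E_j=\{j\sqrt d\le\tau\le\min((j+1)\sqrt d,\,4d)\},\qquad 0\le j\le4\sqrt d .$$

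For pairs in $E_j$ with $q\le1$, (4.1) shows that $G(x,x')$ and $\widetilde G(x,x')$ are at least $e^{-3q\tau(x)-\sqrt d}$. Apply (A) at a point of $E_j$ of least norm, or (B) at a point of $E_j$ of greatest norm.

If $(j+1)\sqrt d\le d/30$, this gives $w(E_j)\le e^{d/10+\sqrt d}$. For the other $j$, it gives the same bound for those points of $E_j$ whose norm differs from that of the chosen point by a factor of at least $120$. All these sets together have mass at most $e^{d/8}$.

Since $0.64^{11}<1/120$, what remains of $E_j$ is a union of at most eleven $n$-blocks, with $n=\lceil3j\sqrt d\,\rceil$. Sum the bounds of Lemma 4.2 over the relevant $j$. □

**Theorem 4.1.** *For fixed $0<\gamma\le2$, as $d\to\infty$,*

$$\mathcal W_d(\phi_\gamma)\le\mathcal A_d(\phi_\gamma)\le\mathcal P_d(\phi_\gamma)\le(c_\gamma+o(1))\Lambda .$$

**Proof.** Only the last inequality remains to be shown. Let $U$ be as in (2.3), with $U(x_i)\le1$ for all $i$. By translation it suffices to bound $U(0)$, and we may assume that $0$ is not a center. Take

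$$E=\{x_i\},\qquad \tau(x_i)=\tfrac\gamma2(|x_i|/\beta_i)^\gamma,\qquad w\{x_i\}=\nu_ik(0,x_i;\beta_i).$$

Then (A) holds and $U(0)=w(E)$. Fix $L\ge1$ and $\varepsilon>0$. Below, $C'$ and the $O$ and $o$ terms may depend on $L,\varepsilon,\gamma$, but not on $U$.

*Step 1: large values of $\tau$.* Rescale so that the least norm in $E$ is $1$. Applying (A) at a point of norm $1$ gives $w\{|x|\ge3\tau(x)\}\le e$.

By volume comparison, a dyadic shell $\{r\le|x|<2r\}$ splits into at most $17^d$ cells of diameter at most $r/2$. For two points of one cell, $G(x,x')\ge e^{3\tau(x)/4}$. For an integer $n\ge4d$, the points with $n\le\tau(x)<n+1$ and $|x|<3\tau(x)$ lie in at most $n$ dyadic shells. Applying (A) in each occupied cell and using $\log17<3$, we get

$$w\{\tau\ge4d\}\le e+17^d\sum_{n\ge4d}ne^{-3n/4}\le C .$$

*Step 2: reduction to one shell.* Let $E'=\{|\tau-d/3|\le L\sqrt d\}$. If $E'$ is empty, put $B=\emptyset$. Otherwise let $x'$ have least norm in $E'$, and put $B=\{x\in E':0.64|x|\le|x'|\}$.

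For $x\in E'\setminus B$ with $u\ge-0.01$, (4.1) gives

$$\log G(x,x')\ge-0.4224\,\tau(x)\ge-0.141\,d$$

when $d$ is large. By (A), these points have mass at most $e^{0.141d}=o(\Lambda)$. The points of $E'$ with $u<-0.01$ have mass $o(\Lambda)$ by Lemma 4.3. With Step 1 and the first bound of that lemma, we obtain

$$w(E\setminus B)\le(Ce^{-cL^2}+o(1))\Lambda .\tag{4.4}$$

*Step 3: a kernel adapted to the widths.* For $x\in B$, put $h(x)=(\tau(x)-d/3)/\sqrt d\in[-L,L]$. Let $Z$ be an $N(0,(V-1)/2)$ variable conditioned on a bounded symmetric interval of probability at least $(1+\varepsilon)^{-1/2}$. Put

$$\alpha_x=\frac V2h(x)+Z,\qquad a_x=\frac1{\sqrt2}\Big(1+\frac{\alpha_x}{\sqrt d}\Big).$$

Let $b_x$ be the density of $a_x$ with respect to $p_d(a)\,da$, and define

$$H(x,x')=\int b_x(\hat x\cdot\omega)\,b_{x'}(\hat x'\cdot\omega)\,d\sigma(\omega).$$

Each factor has $\sigma$-integral $1$. Applying Jensen's inequality to $\int_Bb_x(\hat x\cdot\omega)\,dw(x)$ yields

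$$w(B)^2\le\iint_{B\times B}H\,dw\,dw.\tag{4.5}$$

We need a global and a local estimate of $H$. The Lebesgue density of $a_x$ is at most $C'\sqrt d$. For $a=2^{-1/2}(1+\alpha/\sqrt d)$ with $\alpha$ bounded, both $\sqrt d/p_d(a)$ and $(2a)^d$ are comparable to $2^{d/2}e^{\alpha\sqrt d}$. Thus $b_x(a)\le C'(2a)_+^d$ for every $a$. Using $4aa'\le(a+a')^2$, the identity $|\hat x+\hat x'|^2=3+v$ and Stirling's formula, we find

$$H\le C'\int\big((\hat x+\hat x')\cdot\omega\big)^{2d}d\sigma=C'(3+v)^d\,\frac{\Gamma(d+\frac12)\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{3d}2)}\le C'\Lambda\,Q_d .\tag{4.6}$$

Now let $|\xi|\le R$, with $R$ fixed. The projection of $\sigma$ to a plane has density $\frac{d-2}{2\pi}(1-|\cdot|^2)_+^{(d-4)/2}$. So the joint density of $(a,a')=(\hat x\cdot\omega,\hat x'\cdot\omega)$, divided by $p_d(a)p_d(a')$, is

$$T(a,a')=\frac{d-2}{2\pi C_d^2}\cdot\frac{(1-\zeta^2)_+^{(d-4)/2}}{\sqrt{(1-a^2)(1-a'^2)}\,(1-u^2)^{(d-3)/2}},\qquad \zeta=\frac{u-aa'}{\sqrt{(1-a^2)(1-a'^2)}}.$$

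Hence $H=\mathbb E\,T(a_x,a_{x'})$, where the two arguments use independent copies of $Z$. At these arguments $\zeta=(\xi-\alpha_x-\alpha_{x'})/\sqrt d+O(1/d)$. Moreover,

$$-\tfrac12\log(1-u^2)=\tfrac12\log\tfrac43+\tfrac13v+\tfrac5{18}v^2+O(|v|^3).\tag{4.7}$$

Therefore, uniformly,

$$T(a_x,a_{x'})=(1+o(1))\,2(3/4)^{3/2}\Lambda\exp\Big\{\frac{d}3v+\frac5{18}\xi^2-\frac12(\xi-\alpha_x-\alpha_{x'})^2\Big\}.$$

Put $\bar h=(h(x)+h(x'))/2$. Removing the conditioning costs at most a factor $1+\varepsilon$, so

$$\mathbb E\,e^{-(\xi-\alpha_x-\alpha_{x'})^2/2}\le\frac{1+\varepsilon}{\sqrt V}e^{-(\xi-V\bar h)^2/(2V)}\le\frac{1+\varepsilon}{\sqrt V}e^{\bar h\xi-\xi^2/(2V)}.$$

Since $\frac5{18}-\frac1{2V}=\frac{2-\gamma}{12}$, we conclude that, for $|\xi|\le R$,

$$H\le(1+\varepsilon+o(1))\,c_\gamma\Lambda\exp\Big\{\frac{d}3v+\bar h\xi+\frac{2-\gamma}{12}\xi^2\Big\}.\tag{4.8}$$

*Step 4: comparison with $G$.* We claim that, for large $d$ and all $x,x'\in B$,

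$$H(x,x')\le(1+2\varepsilon)\,c_\gamma\Lambda\,\frac{G(x,x')+G(x',x)}2.\tag{4.9}$$

By symmetry, assume $0.64\le q\le1$. By (4.6) and Lemma 4.1 with $n=d$, we can fix $R$, independent of $d$, such that $H\le\frac12c_\gamma\Lambda G(x,x')$ whenever $|\xi|>R$.

Suppose that $|\xi|\le R$ and $1-q\ge d^{-3/4}$. Then (4.1) gives $G(x,x')\ge\exp\{\tau(x)v+d^{1/4}/10\}$, while (4.6) and Lemma 4.1 give $H\le C'\Lambda e^{\tau(x)v}$. So (4.9) holds.

Finally, suppose that $|\xi|\le R$ and $1-q<d^{-3/4}$. For the two orders of the pair, the right side of (4.1) is $v\pm(1-q)+O(d^{-5/4})$. We have $\psi(1-s)=s+\frac{2-\gamma}4s^2+O(|s|^3)$ and $|\tau(x)-\tau(x')|\le2L\sqrt d$. It follows that

$$\tfrac12\log\big(G(x,x')G(x',x)\big)=\frac{d}3v+\bar h\xi+\frac{2-\gamma}{12}\xi^2+O(d^{-1/4}).$$

Now (4.9) follows from (4.8) and the inequality between arithmetic and geometric means.

By (4.5), (4.9) and (A), we have $w(B)\le(1+2\varepsilon)c_\gamma\Lambda$. Add (4.4), let $d\to\infty$, and then let $L\to\infty$ and $\varepsilon\to0$. □

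This supplies an approximation term to go with the sample error of Ref. 13. Let $\lambda=1$, $|y|\le M$, $\kappa^2=\sup_xK(x,x)$ and $0<\delta<1/2$. Theorem 4.1 of that paper states that $\|f_{\mathbf z,x_0}-f_{x_0}\|_K\le6\kappa M\log(2/\delta)/(\sqrt m\,\mathcal K(x_0,\beta))$ with confidence $1-\delta$. The functional in (2.1) exceeds its minimum by at most $(1+\kappa^2)\|f-f_{x_0}\|_K^2$. Take any deterministic measurable width $\beta=\beta(x_0)$, and draw $x_0$ from $\rho_X$ independently of $\mathbf z$. Then, with confidence $1-2\delta$,

$$\mathcal E(f_{\mathbf z,x_0},x_0;\beta)-\mathcal E(f_\rho,x_0;\beta)\le\frac{\mathcal W_d(\phi_\gamma)\,\mathcal D}\delta+\frac{36(1+\kappa^2)\kappa^2M^2\log^2(2/\delta)}{m\,\mathcal K(x_0,\beta)^2}.$$

The choice $\beta=\beta_\theta$ makes the last term the same at all points. For that choice we can also bound the mean regularization error.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $0<\theta<1$,*

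$$\mathcal S_d(\phi_2,\theta)\le\sup_{\mu,x}\Phi_\mu(x)\le\log(1/\theta)+C\Lambda .$$

**Proof.** By embedding $\mathbb R^d$ in a larger space, we may assume that $d$ exceeds an absolute constant. Translate $x$ to the origin. An atom there contributes less than $1$ to $\Phi_\mu(0)$. Let $E$ be a compact subset of the support of $\mu$ that avoids $0$. On $E$, put

$$\tau(x)=|x|^2/\beta_\theta(x)^2,\qquad dw=\theta^{-1}e^{-\tau}d\mu .$$

It suffices to bound $w(E)$. The equation $\mathcal K=\theta$ implies (B) with $\gamma=2$, so Lemma 4.3 gives $w\{\tau\le4d\}\le C\Lambda$.

Put $N(t)=\theta^{-1}\mu\{x\in E:\tau(x)\le t\}$. Then $N\le1/\theta$, and

$$w\{\tau>4d\}\le\int_{4d}^\infty e^{-t}N(t)\,dt .$$

Fix $t\ge4d$ with $N(t)>0$, and let $x$ have greatest norm in $\{\tau\le t\}$. The equation $\mathcal K=\theta$ at $x$ shows that the ball of radius $t^{-3}|x|$ about $0$ has mass at most

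$$\theta\exp\{t(1+t^{-3})^2\}\le\theta e^t(1+Ct^{-2}).$$

The rest of $\{\tau\le t\}$ lies in at most $2t$ dyadic shells. Split them into cells as in Step 1 above. If a cell contains a point with $\tau\le t$, the equation $\mathcal K=\theta$ at that point bounds the mass of the cell by $\theta e^{t/4}$. Therefore

$$N(t)\le\min\{1/\theta,e^t\}+Ct^{-2}e^t+2t\,17^de^{t/4}.$$

The first term contributes at most $1+\log(1/\theta)$ to the integral. The other two contribute at most $C$. □

## 5. Examples

We now give three families of distributions that show the limits of these estimates. In each case Proposition 3.2 supplies the outputs, which are noise-free and bounded by $1$.

### 5.1. *Spheres and the best vicinity function*

**Theorem 5.1.** (a) *For fixed $0<\gamma\le2$, each of $\mathcal W_d(\phi_\gamma)$, $\mathcal A_d(\phi_\gamma)$ and $\mathcal P_d(\phi_\gamma)$ is asymptotic to $c_\gamma\Lambda$ as $d\to\infty$. In particular, $c_2=\sqrt{15}/4$ is the exact coefficient for the soft threshold.*

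(b) *For $d\ge4$, every profile satisfies*

$$\mathcal W_d(\phi)\ge4^{d/3}\,\frac{\Gamma(\frac{d-1}2)\,\Gamma(\frac{2d}3-1)}{\Gamma(\frac{d-3}6)\,\Gamma(d-1)}.\tag{5.1}$$

*Both $\inf_\phi\mathcal W_d(\phi)$ and $\inf_\phi\mathcal A_d(\phi)$ are asymptotic to $\sqrt{3/8}\,\Lambda$.*

**Proof.** We use Proposition 3.2(a) with $\mu=\sigma$. On the unit sphere, $|x-x'|^2=1-v$.

(a) Choose $\beta$ with $\frac\gamma2\beta^{-\gamma}=d/3$. Then

$$\mathcal W_d(\phi_\gamma)\ge S_\gamma:=\Big(\int_{-1}^1e^{(d/3)\psi(1-v)}p_d(u)\,du\Big)^{-1}.$$

Since $\psi(s)\le-\log s$, the phase $\frac13\psi(1-v)+\frac12\log(1-u^2)$ is at most

$$\tfrac12\log\tfrac34+\tfrac16\log(1-v)+\tfrac12\log(1+v/3).$$

This majorant is strictly concave, has its maximum at $v=0$, and agrees with the phase there. By (4.7), the phase equals $\frac12\log\frac34-v^2/(2V)+O(|v|^3)$ near $0$. Laplace's method gives

$$S_\gamma^{-1}\sim\frac{C_d}2\Big(\frac34\Big)^{(d-3)/2}\sqrt{\frac{2\pi V}d}\sim\frac1{c_\gamma\Lambda}.\tag{5.2}$$

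Theorem 4.1 gives the matching upper bound.

(b) Monotonicity and integrability make $r^d\phi(r)$ bounded. So $\sup_rr^{2d/3}\phi(r)$ is finite and positive. By monotonicity it is approached at continuity points of $\phi$. Choose such a point $r$ that attains a fraction $1-\varepsilon$ of the supremum, and put $\beta=1/r$. For all $s>0$,

$$\phi(rs)\le(1-\varepsilon)^{-1}\phi(r)\,s^{-2d/3}.$$

Letting $\varepsilon\to0$, we get $\mathcal W_d(\phi)\ge\big(\int(1-v)^{-d/3}p_d(u)\,du\big)^{-1}$. This is (5.1), because $(1-v)/4$ has the Beta$(\frac{d-1}2,\frac{d-1}2)$ law. By Stirling's formula, the right side of (5.1) is asymptotic to $\sqrt{3/8}\,\Lambda$. The upper bound for the infima follows from (a), since $c_\gamma\to\sqrt{3/8}$ as $\gamma\to0$. □

### 5.2. *Spherical codes and the hard threshold*

For comparison, we transfer to LRR the link with kissing configurations found in Ref. 2.

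**Proposition 5.1.** *For $d\ge2$, $\mathcal W_d(\phi_{\rm h})\ge N_{d-1}$. Hence $\mathcal W_d(\phi_{\rm h})\ge c\,d^{3/2}(\log d)\,\mathcal W_d(\phi_2)$ for large $d$.*

**Proof.** Take $N_{d-1}$ unit vectors $\omega_i\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Lift them to $(\sqrt{1-t_i^2}\,\omega_i,\,t_i)$, where $t_i=5^i\varepsilon$. For $i\ne j$ and small $\varepsilon$, the new inner product is at most

$$\tfrac12-\tfrac14(t_i^2+t_j^2)+t_it_j+O(\varepsilon^4)<\tfrac12 .$$

Let $\mu$ be uniform on the lifted points. Choose $\beta/2$ strictly between $1$ and their least distance. Proposition 3.2(a) applies with $b=1/N_{d-1}$. The second claim follows from (1.1) and Theorem 4.1. □

### 5.3. *Many scales and vicinities of equal mass*

**Theorem 5.2.** (a) *For every soft profile, every $d\ge1$ and every $0<\theta<1$,*

$$\mathcal S_d(\phi,\theta)\ge1+\log(1/\theta).$$

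(b) *There are absolute constants $d_0$ and $C$ such that, for $d\ge d_0$ and $0<\theta\le e^{-d/2}$,*

$$0.96\,\Lambda\le\mathcal S_d(\phi_2,\theta)-\log(1/\theta)\le C\Lambda .$$

**Proof.** Fix $0\le p<1$ and a unit vector $\mathbf e$. Let $\mu_j$ be the sum of two measures. The first is the image of Lebesgue measure on $(p,1)$ under $s\mapsto s^j\mathbf e$. The second spreads mass $p$ uniformly over the sphere of radius $(p/2)^j$. We estimate $\Phi_{\mu_j}(0)$ as $j\to\infty$ and use Proposition 3.2(b).

Let $x_0=s^j\mathbf e$, with $s\in(p,1)$ fixed. In units of $|x_0|$, mass $s$ collapses to the origin and the remaining mass escapes to infinity. So, for each $t>0$,

$$\mathcal K(x_0,|x_0|/t)\to s\,\phi(t).$$

If $s\phi(t)<\theta$, then eventually $\beta_\theta(x_0)>|x_0|/t$. Since $\phi$ takes every value in $(0,1)$,

$$\liminf_{j\to\infty}k(0,x_0;\beta_\theta(x_0))\ge\min\{1,\theta/s\}.\tag{5.3}$$

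For (a), take $p=0$. Fatou's lemma gives the lower bound $\theta^{-1}\int_0^1\min\{1,\theta/s\}\,ds=1+\log(1/\theta)$.

For (b), take $p=\theta e^{d/3}S_2$. By (5.2) and $\frac13+\frac12\log\frac43<\frac12$, we have $\theta<p<1$ for large $d$. At a point $x_0$ of the small sphere,

$$\mathcal K(x_0,|x_0|/t)\to p\int e^{-t^2(1-v)}p_d(u)\,du .$$

This limit is strictly decreasing in $t$ and equals $\theta$ at $t^2=d/3$. Thus $k(0,x_0;\beta_\theta(x_0))\to e^{-d/3}$ on the sphere. Together with (5.3) and Fatou's lemma, this gives

$$\mathcal S_d(\phi_2,\theta)\ge\frac{p\,e^{-d/3}}\theta+\int_p^1\frac{ds}s=\log\frac1\theta+S_2-\frac d3-\log S_2 .$$

Now use $S_2\sim c_2\Lambda$ and $c_2>0.968$. The upper bound is Theorem 4.2. □

Stone's lemma, in the form given in Chap. 6 of Ref. 9, says that for each $x$ and $\mu$,

$$\mu\{x_0:\mu(\bar B(x_0,|x-x_0|))\le\theta\}\le C(d)\,\theta,$$

where $\bar B$ denotes a closed ball. For hard thresholds of mass $\theta$ it gives $\Phi_\mu\le C(d)$ for all $\theta$. Theorem 5.2(a) shows that no soft profile has this property, even on the line.

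## 6. Conclusions

When the width may be chosen freely at each point, the worst-case tail constant comparing LRR with RLS is asymptotic to $\frac{\sqrt{15}}4(4/3)^{d/2}$ for the soft threshold. In this sense the preference for the soft threshold in Ref. 13 is justified in high dimension. Changing the profile can gain an asymptotic factor $\sqrt{5/2}$ and no more. For vicinities of equal mass $\theta$, the mean error of the soft threshold can carry a factor $\log(1/\theta)$, which the hard threshold avoids.

These are worst-case statements, and particular distributions may behave much better. We have not determined $\mathcal W_d(\phi_2)$ in a fixed dimension, the exact coefficient of $(4/3)^{d/2}$ in Theorem 5.2(b), or the asymptotics for $\gamma>2$.

## References

1. J. M. Aldaz, Dimension dependency of the weak type (1,1) bounds for maximal functions associated to finite radial measures, arXiv:math/0504240.
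2. J. M. Aldaz, Kissing numbers and the centered maximal operator, arXiv:1811.10478.
3. L. Bottou and V. Vapnik, Local learning algorithms, *Neural Comput.* **4** (1992) 888–900.
4. M. Campos, M. Jenssen, M. Michelen and J. Sahasrabudhe, A new lower bound for sphere packing, arXiv:2312.10026.
5. P. Delsarte, J. M. Goethals and J. J. Seidel, Spherical codes and designs, *Geom. Dedicata* **6** (1977) 363–388.
6. L. Devroye and T. J. Wagner, Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Ann. Statist.* **8** (1980) 231–239.
7. D. Gogolashvili, B. Kozyrskiy and M. Filippone, Locally smoothed Gaussian process regression, arXiv:2210.09998.
8. W. Greblicki, A. Krzyżak and M. Pawlak, Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.* **12** (1984) 1570–1575.
9. L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression* (Springer, 2002).
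10. G. A. Kabatiansky and V. I. Levenshtein, Bounds for packings on a sphere and in space, *Probl. Inf. Transm.* **14** (1978) 1–17.
11. N. S. Landkof, *Foundations of Modern Potential Theory* (Springer, 1972).
12. T. Leinster and E. Roff, The maximum entropy of a metric space, arXiv:1908.11184.
13. H. Li, N. Chen and Y. Y. Tang, Local learning estimates by integral operators, *Int. J. Wavelets Multiresolut. Inf. Process.* **8**(5) (2010) 695–712.
14. M. Meister and I. Steinwart, Optimal learning rates for localized SVMs, *J. Mach. Learn. Res.* **17** (2016) 1–44.
15. S. Smale and D. X. Zhou, Learning theory estimates via integral operators and their approximations, *Constr. Approx.* **26** (2007) 153–172.
16. C. J. Stone, Consistent nonparametric regression, *Ann. Statist.* **5** (1977) 595–620.
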